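# Component identification in partially linear models by structural adaptation of the design

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Structural adaptation, partially linear model, screening experiment, oracle inequality, multistage design.

**Abstract**

This article determines, up to logarithmic factors, how accurately the nonlinear component of a partially linear model can be identified when the statistician chooses the design. The linear component is unrestricted, and the number of regressors may be far larger than the number $n$ of observations. The nonlinear component is only assumed to be bounded. Neither its smoothness nor its dimension $M$ is restricted.

The loss of a selected set of variables is the squared distance from the regression function to the functions that are linear outside this set. For an experiment run in $R$ stages, the minimax loss is $M^{1+1/R}/n$ up to logarithmic factors. A design fixed in advance therefore gives $M^2/n$, whereas about $\log M$ stages give $M/n$, the rate of sparse linear regression. The procedure does not use $M$, runs in linear time, and satisfies an oracle inequality with leading constant one when the model is misspecified. It also yields exact identification at a nearly optimal separation distance, and a finite-sample test for the dimension of the nonlinear component.

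## 1 Introduction

Let a response depend on $d$ regressors through

$$
y=f(x)+\varepsilon,\qquad f(x)=\theta^\top x+G(x_{\mathcal J}),\qquad x\in[0,1]^d. \tag{1.1}
$$

The vector $\theta$, the function $G$ and the set $\mathcal J\subseteq\{1,\dots,d\}$ are unknown, and $M=|\mathcal J|$. The task is to find the variables that enter nonlinearly.

Samarov, Spokoiny and Vial (2003), SSV below, studied this problem without assuming that $G$ is additive. They used the structural adaptation principle of Hristache, Juditsky, Polzehl and Spokoiny (2001), in which what has been learned about $\mathcal J$ sharpens the next step of estimation. For a given regular design they identify $\mathcal J$ when a gradient-based measure of nonlinearity exceeds a multiple of $n^{-1}\log n$. Their theory needs $M\le3$, a twice differentiable $G$ and $n>d$.

Some such restrictions are unavoidable with observational data. Under a random design, even detecting a nonlinearity of smoothness $s$ requires a squared distance of order at least $n^{-4s/(4s+M)}$, see Guerre and Lavergne (2002). In the white noise model, consistent selection fails once $M$ is much larger than $\log n$, see Comminges and Dalalyan (2012). We ask which restrictions remain when the design can be chosen, as in physical and simulation experiments. We show that all three disappear if structural adaptation is applied to the design itself.

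For $I\subseteq\{1,\dots,d\}$ define

$$
D(I)=\inf_{\vartheta,H}\int_{[0,1]^d}\bigl(f(x)-\vartheta^\top x-H(x_I)\bigr)^2dx. \tag{1.2}
$$

This is the error made by declaring every variable outside $I$ linear. Let $|G|\le L$ and let the noise variance be $\sigma^2$. We construct an experiment with at most $n$ runs in $R$ stages whose output $\widehat{\mathcal J}$ satisfies, with probability at least $1-\alpha$,

$$
\widehat{\mathcal J}\subseteq\mathcal J,\qquad D(\widehat{\mathcal J})\le C\,(\sigma^2+L^2)\,\frac{M^{1+1/R}}{n}\;R\log\frac{Rd}{\alpha}\,\log^4n. \tag{1.3}
$$

No separation condition is imposed. The number of runs needed grows only logarithmically with $d$, although $\theta$ has $d$ unrestricted coordinates. We also prove that no design and no method of analysis can improve the exponent $1+1/R$. This quantifies what each further stage of adaptation is worth.

The choice between linear and nonlinear terms was considered by Chen and Chen (1991) and, for additive models, by Zhang, Cheng and Liu (2011). In designed experiments the standard tool is the method of Morris (1991). Like SSV, it looks at the variability of each partial derivative, and it uses a multiple of $d+1$ runs. Screening with fewer than $d$ runs usually relies on a low order polynomial model, often with known signs, see Bettonvil and Kleijnen (1997) and the review by Woods and Lewis (2015). DeVore, Petrova and Wojtaszczyk (2011) recover a smooth function of $M$ unknown coordinates from a number of evaluations that is logarithmic in $d$ but exponential in $M$.

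The closest earlier work concerns testing whether a function depends on only $M$ variables, with noiseless evaluations and no linear component. Fischer et al. (2004) resample random groups of coordinates and use about $M^2$ evaluations. Blais (2009) needs about $M\log M$ sequential evaluations, but relies on the sparsity being exact. Procedures that tolerate approximate sparsity, with a number of evaluations polynomial in $M$, are due to Blais et al. (2019), De, Mossel and Neeman (2019), and Iyer, Tal and Whitmeyer (2021).

From the last of these papers we take the idea of selecting variables iteratively by their normalized influences, and of accessing these through the linear coefficients of random restrictions. The same quantities are the Shapley effects of Owen (2014), which are usually estimated at a cost at least proportional to $d$, see Goda (2021). Our upper bound adds three ingredients:

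- a design that cancels the linear component exactly;
- an estimator that detects shares of order $1/n$, up to logarithms, in the presence of noise;
- an analysis for each number of stages.

For one-stage testing, Chen et al. (2018) proved a lower bound of order $M^{3/2}$ up to logarithms. Our lower bound borrows their use of an address variable and of random functions on random subsets. Isoperimetric inequalities were brought to this problem by Blais (2008), and Canonne and Gur (2018) showed for other properties that additional stages can help. We know of no earlier result giving the dependence on $R$ for variable identification, with or without noise.

Section 2 describes the procedure. Section 3 states the upper and lower bounds, and Section 4 draws the consequences for identification and testing. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Structure adaptive design

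We first introduce the quantities that guide the selection, and then the experiment that estimates them.

### 2.1 Preliminaries

Let $\psi_0=1,\psi_1,\psi_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Expand $f=\sum_kf_k\prod_m\psi_{k_m}(x_m)$ over multi-indices $k$, and write $|k|=\sum_mk_m$. For a nonempty set $A$ of variables put

$$
w_A=\sum_{k:\ \operatorname{supp}k=A,\ |k|\ge2}f_k^2 .
$$

These weights do not depend on $\theta$. By Parseval's identity,

$$
D(I)=\sum_{A\not\subseteq I}w_A. \tag{2.1}
$$

The degree of nonlinearity of the $m$th variable is $\Delta_m=\sum_{A\ni m}w_A$. It is the squared distance from $f$ to the functions in which $x_m$ appears only through a linear term.

Suppose that a set $F$ has already been selected. Divide each weight equally among those of its variables that are not yet selected. The *share* of a variable $m\notin F$ is then

$$
\varphi_m(F)=\sum_{A\ni m}\frac{w_A}{|A\setminus F|}. \tag{2.2}
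$$

The procedure rests on two facts.

(i) All shares above a level of about $1/n$ can be detected at once, by an experiment in which the variables of $F$ are held fixed within blocks.

(ii) Adding the detected variables to $F$ reduces the denominators in (2.2), so that further variables become detectable.

### 2.2 Blocks and contrasts

Fix $F$ and an integer $N=2^{l_*}\ge2$. A *block* is generated as follows.

Draw $p$ from the density $1/(p\log N)$ on $[1/N,1]$, and put each $m\notin F$ into a set $S$ independently with probability $p$. Draw $u,u'$ independently and uniformly from $[0,1]^d$.

For each $m\in S$, independently, draw $v_m$ from the conditional law of $u_m$ given $u_m+u_m'$. This law is uniform on $[0,1]\cap[u_m+u'_m-1,\,u_m+u'_m]$. For $m\notin S$ put $v_m=u_m$. Finally put $v'=u+u'-v$.

For a sign vector $s\in\{-1,1\}^d$ define two design points by

$$
\bigl(x_m(s),x'_m(s)\bigr)=\begin{cases}(u_m,u_m')&\text{if }s_m=1,\\ (v_m,v_m')&\text{if }s_m=-1.\end{cases}
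$$

Let $\Phi(s)=f(x(s))+f(x'(s))$. Since $x(s)+x'(s)=u+u'$, the linear component contributes only a constant to $\Phi$. Define

$$
c_m=2^{-d}\sum_ss_m\Phi(s),\qquad q_m=\boldsymbol Ec_m^2,
$$

where the expectation is over the block. We shall see that $q_m\log N$ is comparable with the share $\varphi_m(F)$.

A *contrast* in a block uses four runs. Draw $s$ uniformly, observe $Y_1,\dots,Y_4$ at $x(s),x'(s),x(-s),x'(-s)$, and set

$$
W=(Y_1+Y_2-Y_3-Y_4)/2 .
$$

Given the block, $s_mW$ is unbiased for $c_m$. The same four runs serve all $m$.

A small $q_m$ may arise because $c_m$ is small in most blocks, or because it is large in a few. The first case calls for a few large blocks and the second for many small ones. We therefore use all block sizes and combine them in a telescoping sum, as in the multilevel method of Giles (2008).

### 2.3 Iterative procedure

The inputs are $R$, $N$, an odd integer $B$, and thresholds $t_l$ and $\delta$. Start with $F_0=\emptyset$. For $r=1,\dots,R$ perform the following steps with $F=F_{r-1}$.

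1. For each $l=0,\dots,l_*$ generate $N2^{-l}$ independent blocks, called blocks of level $l$. Observe $2^l$ independent contrasts in each.

2. In a block, let $\widehat c_{m,j}$ be the mean of $s_mW$ over the first $2^j$ contrasts. Put
$$
Q_{m,j}=\widehat c_{m,j}^{\,2}\,\mathbf 1\{|\widehat c_{m,j}|>2t_j\},\qquad Q_{m,-1}=0 .
$$
For every $m\notin F$ compute
$$
T_m=\sum_{l=0}^{l_*}\frac{2^l}{N}\sum_{\text{blocks of level }l}(Q_{m,l}-Q_{m,l-1}). \tag{2.3}
$$

3. Carry out $B$ independent copies of steps 1 and 2. Let $\widehat q_m$ be the median of the $B$ values of $T_m$.

4. Set $F_r=F_{r-1}\cup\{m\notin F_{r-1}:\widehat q_m>2\delta\}$.

The output is $\widehat{\mathcal J}=F_R$. All design points of a stage are known before any of its responses is observed. The computation takes $O(nd)$ operations.

### 2.4 Choice of parameters

Fix an error probability $\alpha\in(0,1/2]$. Let $B$ be the smallest odd integer with $B\ge8\log(Rd/\alpha)$. Let $N=2^{l_*}$ be the largest power of two for which the number of runs, $4RB(l_*+1)N$, is at most $n$. With $\kappa^2=4L^2+\sigma^2$ and $\Lambda=\log(64N)$, set

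$$
t_l^2=2\kappa^2\Lambda\,2^{-l},\qquad \delta=\frac{1000\,(l_*+1)\,\kappa^2\Lambda}{N},\qquad \tau=48\,\delta\log N .
$$

The number $\tau$ is the detection level for the shares. Since $N\ge n/\{8RB(2+\log_2n)\}$,

$$
\tau\le C(\sigma^2+L^2)\,\frac{R\log(Rd/\alpha)\log^4n}{n}. \tag{2.4}
$$

Throughout, $C$ and $c$ denote positive absolute constants. Upper bounds for $L$ and $\sigma$ may be used in place of their exact values.

## 3 Accuracy of the procedure

This section describes one stage, then the final output, and then the limits that apply to every procedure.

### 3.1 Assumptions

**Assumption 1. (Regression function)** We have $f(x)=\theta^\top x+G(x)$, where $\theta\in\mathbb R^d$ is arbitrary and $G$ is measurable with $|G|\le L$.

Here $G$ may depend on all $d$ variables. We write $\mathcal F_M$ for the subclass in which it depends on at most $M$ of them, as in (1.1).

**Assumption 2. (Errors)** A run at $x$ returns $f(x)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of all earlier runs and of the randomization of the design.

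**Assumption 3. (Parameters)** The parameters are those of Section 2.4, and $n\ge16RB$, so that $N\ge2$.

### 3.2 The result of one stage

**Proposition 3.1.** *Under Assumptions 1–3, for every fixed set $F$ and every $m\notin F$,*

$$
\frac1{12}\sum_{A\ni m,\ |A|\le N/2}\frac{w_A}{|A\setminus F|}\ \le\ q_m\log N\ \le\ 4\varphi_m(F), \tag{3.1}
$$

*and*

$$
\boldsymbol P\Bigl(|\widehat q_m-q_m|>\sqrt{\delta q_m}\Bigr)\le e^{-B/8}. \tag{3.2}
$$

The error in (3.2) shrinks with $q_m$. This is why values of order $1/n$, up to logarithms, can be told apart from zero. An average of squared contrasts would only resolve values of order $n^{-1/2}$.

### 3.3 The quality of the final set

**Theorem 3.1.** *Under Assumptions 1–3 there is an event $\Omega$ with $\boldsymbol P(\Omega)\ge1-\alpha$ on which, simultaneously for all $I\subseteq\{1,\dots,d\}$,*

$$
D(\widehat{\mathcal J})\le D(I)+|I|^{1+1/R}\,\tau, \tag{3.3}
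$$

$$
|\widehat{\mathcal J}\setminus I|\le192\,R\,D(I)/\tau. \tag{3.4}
$$

Under model (1.1), the choice $I=\mathcal J$ gives (1.3). If $R\ge\log_2|I|$, the last term in (3.3) is at most $2|I|\tau$.

**Remark 3.1. (Ordinary variable selection)** Put

$$
\chi(t)=1\ \text{ on }[1/4,3/4],\qquad\chi(t)=-1\ \text{ elsewhere on }[0,1]. \tag{3.5}
$$

This function is orthogonal to all affine functions. For a bounded $f$, add an artificial variable $x_0$ and apply Theorem 3.1 to $\chi(x_0)f(x)$. The loss of $I\cup\{0\}$ is then the squared distance from $f$ to the functions of $x_I$. By the quantile transform, this version covers any independent inputs, continuous or discrete.

Let $L,\sigma\le1$, and let $D_M$ be the smallest such squared distance over $|I|\le M$. Take $R=\lceil\log_2(M+1)\rceil$ and $\tau$ of order $\epsilon/M$. Then $M/\epsilon$ runs, up to logarithmic factors, produce a set with error at most $D_M+\epsilon$ and size at most $M(1+CRD_M/\epsilon)$.

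### 3.4 Lower bounds

In a *sequential procedure*, each design point may depend on all earlier responses. In an *$R$-stage procedure*, the size and the points of each stage may depend only on the responses of earlier stages. Both kinds may be randomized, and both use at most $n$ runs. The size of the output must be restricted, since selecting all variables has zero loss.

**Theorem 3.2.** *Let Assumption 2 hold with $\sigma>0$, let $1\le M\le M'\le d/10$, and put*

$$
a^2=\min\Bigl\{L^2,\ \frac{\sigma^2M\log(d/M')}{2n}\Bigr\}.
$$

*For every sequential procedure with $|\widehat{\mathcal J}|\le M'$ there is an $f\in\mathcal F_M$, with $|\mathcal J|=M$ and $\Delta_m=a^2$ for all $m\in\mathcal J$, such that*

$$
\boldsymbol P\bigl(\mathcal J\not\subseteq\widehat{\mathcal J}\ \text{ and }\ D(\widehat{\mathcal J})=a^2\bigr)\ge2/5 .
$$

The next result shows that the additional factor $M^{1/R}$ is also necessary, even if a tenth of all the variables may be selected.

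**Theorem 3.3.** *Let Assumption 2 hold with $\sigma>0$, and let $n\ge2$, $M\ge1$ and $d\ge10M$. Put $R_*=\min\{R,\log_2(2M)\}$. Every $R$-stage procedure with $|\widehat{\mathcal J}|\le d/10$ satisfies*

$$
\sup_{f\in\mathcal F_M}\boldsymbol E\,D(\widehat{\mathcal J})\ \ge\ c\,\min\Bigl\{L^2,\ \frac{\sigma^2M^{1+1/R}}{n\,R_*^{11}\log^2n}\Bigr\}.
$$

**Corollary 3.1.** *In the setting of Theorem 3.3, let $L=\sigma$. The minimax risk over $\mathcal F_M$ of the $R$-stage procedures with $|\widehat{\mathcal J}|\le d/10$ equals*

$$
\sigma^2\min\{1,\ M^{1+1/R}/n\}
$$

*up to a factor $C\log^C(nd)$, uniformly in $n,d,M$ and $R$.*

**Remark 3.2. (Noiseless experiments)** The proof of Theorem 3.3 also covers $\sigma=0$ in the following form. If $R<\log_2M$ and $n\log n\le cM^{1+1/R}/R^5$, then the maximal risk is at least $L^2/3$. So the exponent $1+1/R$ also governs the number of exact evaluations needed to reach a small fixed loss.

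## 4 Inference in a partially linear model

We now return to the three inference problems treated by SSV.

### 4.1 Testing the nonlinear dimension

For an integer $\mathcal M\ge0$ put $D_{\mathcal M}=\min_{|I|\le\mathcal M}D(I)$. The hypothesis that at most $\mathcal M$ variables are nonlinear is $H_{\mathcal M}:D_{\mathcal M}=0$.

Add one more stage of the same size. In every block of this stage take $S$ to be the complement of $\widehat{\mathcal J}$, and in every contrast take $s=(1,\dots,1)$. Apply steps 1–3 with $W$ in place of $s_mW$, and let $\widehat q$ be the positive part of the resulting median. Reject $H_{\mathcal M}$ if

$$
|\widehat{\mathcal J}|>\mathcal M\qquad\text{or}\qquad\sqrt{\widehat q}>\sqrt\delta+\sqrt{\mathcal M^{1+1/R}\tau}.
$$

**Theorem 4.1.** *Under Assumptions 1–3, with probability at least $1-2\alpha$,*

$$
\bigl(\sqrt{\widehat q}-\sqrt\delta\bigr)_+^2\le D(\widehat{\mathcal J})\le2\bigl(\sqrt{\widehat q}+\sqrt\delta\bigr)^2. \tag{4.1}
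$$

*On the same event no true $H_{\mathcal M}$ is rejected, and every $H_{\mathcal M}$ with $D_{\mathcal M}>(1+4\mathcal M^{1+1/R})\tau$ is rejected.*

In contrast with Theorem 4.2 of SSV, the level is guaranteed without a separation condition under the null hypothesis. The case $\mathcal M=0$ is a test of linearity with a nearly parametric rate against all alternatives satisfying Assumption 1.

### 4.2 Exact identification of the nonlinear component

**Theorem 4.2.** *Let Assumptions 1–3 and model (1.1) hold. On the event $\Omega$ of Theorem 3.1,*

$$
\{m:\Delta_m>M\tau\}\subseteq\widehat{\mathcal J}\subseteq\mathcal J .
$$

*In particular, $\boldsymbol P(\widehat{\mathcal J}\ne\mathcal J)\le\alpha$ whenever $\min_{m\in\mathcal J}\Delta_m>M\tau$.*

This holds already for $R=1$. When $L$ and $\sigma$ are comparable, Theorem 3.2 shows that the separation $M\tau$ is then optimal among all sequential procedures, up to logarithmic factors. Further stages are needed for variables that are individually weaker than this but matter jointly.

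### 4.3 Estimation of the linear component

Once $\mathcal J$ has been identified, the remaining slopes come from a classical experiment. Hold $x_{\mathcal J}$ fixed and run an orthogonal two-level design in the other variables, at levels 0 and 1. Its size $n'$ can be any power of two exceeding $d$. Under (1.1) the term $G$ is constant in this experiment. The least squares estimators of $\theta_m$, $m\notin\mathcal J$, are therefore independent and exactly $\mathcal N(\theta_m,4\sigma^2/n')$, whatever $M$ and $G$ may be.

## 5 Conclusion and outlook

When the design can be chosen, finding the nonlinear variables involves no curse of dimensionality, in $d$ or in $M$. The loss is governed by the number of stages, through the exponent $1+1/R$. The results have the following limits.

*Observational data.* Control of the design is essential. Suppose the design is independent and uniform, and $G$ takes independent random signs on a very fine partition of one coordinate. Then the law of the data is almost the same whichever coordinate is used. So (1.3) has no analogue for that design.

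*Logarithmic factors and the noise level.* The powers of the logarithms in the upper and lower bounds do not match. The risk is determined only when $L$ and $\sigma$ are comparable, apart from the case in Remark 3.2.

*Smooth links.* The functions used in the lower bounds are piecewise constant. Whether smoothness improves the dependence on $M$ remains open.

*Testing.* We have no matching lower bound for Theorem 4.1. With few stages, testing the dimension may be easier than finding the variables.

## 6 Appendix

Sections 6.1–6.4 prove the upper bounds. The lower bounds follow in Sections 6.5–6.7.

### 6.1 Proof of Proposition 3.1: the bound (3.1)

Put $\lambda_0=1$ and $\lambda_k=1/\{k(k+1)\}$ for $k\ge1$.

**Lemma 6.1.** *Consider a coordinate in $S$ and omit its index. The variables $v,v'$ are independent and uniform. If $z\in\{u,u'\}$ and $z'\in\{v,v'\}$, then $\boldsymbol E\psi_k(z)\psi_{k'}(z')=\lambda_k\mathbf 1\{k=k'\}$.*

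*Proof.* Given their common sum, $(u,u')$ and $(v,v')$ are independent copies of an exchangeable pair. This gives the first claim, and shows that all four pairs $(z,z')$ have the same law. Integrating over the sum, we find that its density is

$$
g(z,z')=-\log\max(z,z')-\log\{1-\min(z,z')\}.
$$

For $k\ge1$ let $\Psi(z)=\int_0^z\psi_k$ and $\widetilde\psi(z)=\int_0^1g(z,z')\psi_k(z')\,dz'$. Since $\Psi(1)=0$, differentiation gives

$$
\widetilde\psi'(z)=-\frac{\Psi(z)}{z(1-z)} .
$$

Legendre's equation $\{z(1-z)\psi_k'\}'=-k(k+1)\psi_k$ shows that the right side equals $\lambda_k\psi_k'(z)$. Both $\widetilde\psi$ and $\psi_k$ have mean zero, so $\widetilde\psi=\lambda_k\psi_k$. The case $k=0$ is trivial. □

Fix $S$ and two sign vectors $s,s'$, and let $S'=\{j\in S:s_j\ne s'_j\}$. Write $A=\operatorname{supp}k$. Given $S$, the coordinates of a block are independent, so Lemma 6.1 yields

$$
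\boldsymbol E[\Phi(s)\Phi(s')\mid S]=2\sum_kf_k^2\,\bigl(1+\mathbf 1\{A\subseteq S'\}\bigr)\prod_{j\in A\cap S'}\lambda_{k_j}. \tag{6.1}
$$

The indicator comes from the products $f(x(s))f(x'(s'))$ and $f(x'(s))f(x(s'))$. In these, the two arguments are independent in every coordinate outside $S'$.

If $m\notin S$, then $c_m=0$. If $m\in S$, multiply (6.1) by $s_ms'_m$ and average over $s$ and $s'$. The set $S'$ is then a uniform random subset of $S$, and the terms with $m\notin A$ cancel. Hence $\boldsymbol E[c_m^2\mid S]=\sum_{k:\,k_m\ge1}f_k^2\,b_k$, where

$$
b_k=(1-\lambda_{k_m})\prod_{j\in(A\cap S)\setminus\{m\}}\frac{1+\lambda_{k_j}}2\ -\ \mathbf 1\{A\subseteq S\}\,\lambda_{k_m}\prod_{j\in A\setminus\{m\}}\frac{\lambda_{k_j}}2 .
$$

If $A=\{m\}$, then $b_k=1-2\lambda_{k_m}$. This vanishes for $k_m=1$ and lies in $[2/3,1]$ otherwise.

If $|A|\ge2$, we use $\lambda_{k_j}\le1/2$ and $\lambda_{k_j}/(1+\lambda_{k_j})\le1/3$ for $j\in A$. They show that the subtracted term is at most one sixth of the first product, while $1-\lambda_{k_m}\ge1/2$. Thus, for all $|k|\ge2$,

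$$
\tfrac13\,(1/2)^{|A\cap S|-1}\le b_k\le(3/4)^{|A\cap S|-1}.
$$

Let $\nu=|A\setminus F|$. For $0<\rho<1$, the law of $S$ gives

$$
\boldsymbol E\bigl[\mathbf 1\{m\in S\}\rho^{|A\cap S|-1}\bigr]=\frac1{\log N}\int_{1/N}^1\{1-p(1-\rho)\}^{\nu-1}dp .
$$

For $\rho=3/4$ the integral is at most $4/\nu$. For $\rho=1/2$ and $\nu\le N/2$, restrict it to $[1/N,1/\nu]$. This interval has length at least $1/(2\nu)$ and the integrand is at least $1/2$ on it, so the integral is at least $1/(4\nu)$. Summing over $k$ proves (3.1). □

### 6.2 Proof of Proposition 3.1: the bound (3.2)

We omit the index $m$. The contrast $W$ is the sum of $\{\Phi(s)-\Phi(-s)\}/2$, which is bounded by $2L$, and an independent $\mathcal N(0,\sigma^2)$ error. Given the block, $s_mW-c$ is therefore sub-Gaussian with variance factor $\kappa^2$, and

$$
\boldsymbol P(|\widehat c_j-c|>t_j)\le2e^{-\Lambda}=1/(32N).
$$

For $j\ge0$, let $\widetilde Q_j=Q_j$ if $|\widehat c_j-c|\le t_j$, and $\widetilde Q_j=c^2$ otherwise. Put $\widetilde Q_{-1}=0$ and $t_{-1}=\sqrt2\,t_0$. We claim that

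$$
|\widetilde Q_j-c^2|\le3t_j|c|,\qquad j\ge-1. \tag{6.2}
$$

For $j=-1$ this follows from $|c|\le2L\le t_{-1}$. For $j\ge0$ we may assume $|\widehat c_j-c|\le t_j$, and there are two cases.

- If $|\widehat c_j|>2t_j$, then $|c|>t_j$, so $|\widehat c_j^{\,2}-c^2|\le t_j(2|c|+t_j)\le3t_j|c|$.
- If $|\widehat c_j|\le2t_j$, then $\widetilde Q_j=0$ and $|c|\le3t_j$, so $c^2\le3t_j|c|$.

Let $\widetilde T$ be the sum (2.3) with $\widetilde Q$ in place of $Q$. There are fewer than $2N$ blocks, and each contributes at most two means $\widehat c_j$. Hence $\boldsymbol P(T\ne\widetilde T)\le1/8$.

The law of $\widetilde Q_j$ is the same in blocks of levels $j$ and $j+1$. The expectations therefore telescope to $\boldsymbol E\widetilde T=\boldsymbol E\widetilde Q_{l_*}$. By (6.2),

$$
(\boldsymbol E\widetilde T-q)^2\le9t_{l_*}^2q=\frac{18\kappa^2\Lambda q}N,
$$

$$
\operatorname{Var}\widetilde T\le\sum_{l=0}^{l_*}\frac{2^l}N\,9(t_l+t_{l-1})^2q\le\frac{105(l_*+1)\kappa^2\Lambda q}N .
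$$

It follows that $\boldsymbol E(\widetilde T-q)^2\le\delta q/8$. Markov's inequality gives $\boldsymbol P(|T-q|>\sqrt{\delta q})\le1/4$, and this also holds when $q=0$.

The median can violate the bound only if at least half of the $B$ copies do. By Hoeffding's inequality this has probability at most $e^{-B/8}$. □

### 6.3 Proof of Theorems 3.1 and 4.2

Let $\Omega$ be the event that $|\widehat q_m-q_m|\le\sqrt{\delta q_m}$ at every stage and for every unselected $m$. Applying (3.2) conditionally on the earlier stages gives $\boldsymbol P(\Omega)\ge1-Rde^{-B/8}\ge1-\alpha$. We work on $\Omega$.

If $\widehat q_m>2\delta$, then $q_m>\delta$. If $\widehat q_m\le2\delta$, then $q_m\le4\delta$. By (3.1), at stage $r$,

$$
m\in F_r\setminus F_{r-1}\ \Longrightarrow\ \varphi_m(F_{r-1})>\tau/192, \tag{6.3}
$$

$$
m\notin F_r\ \Longrightarrow\ \sum_{A\ni m,\ |A|\le N/2}\frac{w_A}{|A\setminus F_{r-1}|}\le\tau. \tag{6.4}
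$$

For any $F$, (2.1) and (2.2) give $\sum_{m\notin I\cup F}\varphi_m(F)\le D(I)$. By (6.3), each stage thus selects at most $192D(I)/\tau$ variables outside $I$. This proves (3.4).

We turn to (3.3). It is trivial for $I=\emptyset$. It is also trivial for $|I|>N/2$, because $D(\widehat{\mathcal J})\le L^2\le N\tau/2$. In the remaining case let

$$
\mathcal A=\{A\subseteq I:\ A\not\subseteq F_R\}.
$$

Sum (6.4) over $m\in I\setminus F_r$ and keep only the sets in $\mathcal A$. This gives

$$
\sum_{A\in\mathcal A}w_A\,\frac{|A\setminus F_r|}{|A\setminus F_{r-1}|}\le|I|\tau,\qquad r=1,\dots,R. \tag{6.5}
$$

For $A\in\mathcal A$, the product of the $R$ ratios is $|A\setminus F_R|/|A|\ge1/|I|$. Their arithmetic mean is therefore at least $|I|^{-1/R}$. Averaging (6.5) over $r$ yields

$$
\sum_{A\in\mathcal A}w_A\le|I|^{1+1/R}\tau .
$$

Every other set $A\not\subseteq F_R$ satisfies $A\not\subseteq I$, and these sets have total weight at most $D(I)$. This proves (3.3).

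For Theorem 4.2, (3.4) with $I=\mathcal J$ gives $\widehat{\mathcal J}\subseteq\mathcal J$. Suppose $\Delta_m>M\tau$. Then $M\le N/2$, since $\Delta_m\le L^2$. Every $A$ with $w_A>0$ has $|A|\le M$, so the sum in (6.4) for $r=1$ is at least $\Delta_m/M>\tau$. Hence $m\in F_1$. □

### 6.4 Proof of Theorem 4.1

Condition on $F=\widehat{\mathcal J}$. Given a block of the additional stage, the mean of $W$ is $c=\{\Phi(\mathbf 1)-\Phi(-\mathbf 1)\}/2$. By (6.1),

$$
q:=\boldsymbol Ec^2=\sum_{k\ne0}f_k^2\Bigl[1-\bigl(1+\mathbf 1\{A\cap F=\emptyset\}\bigr)\prod_{j\in A\setminus F}\lambda_{k_j}\Bigr].
$$

The bracket vanishes if $A\subseteq F$ or $|k|=1$. In all other cases it lies in $[1/2,1]$. Indeed, the product is then at most $1/2$, and it is at most $1/4$ when $A\cap F=\emptyset$. Hence $D(F)/2\le q\le D(F)$.

The argument of Section 6.2 applies without change. With probability at least $1-\alpha$ we have $|\widehat q-q|\le\sqrt{\delta q}$, and therefore $|\sqrt{\widehat q}-\sqrt q|\le\sqrt\delta$. This gives (4.1). We intersect this event with $\Omega$.

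If $H_{\mathcal M}$ is true, Theorem 3.1 gives $|\widehat{\mathcal J}|\le\mathcal M$ and $q\le\mathcal M^{1+1/R}\tau$. So the test does not reject. Conversely, if the test does not reject, then

$$
D_{\mathcal M}\le D(\widehat{\mathcal J})\le2\bigl(2\sqrt\delta+\sqrt{\mathcal M^{1+1/R}\tau}\bigr)^2\le16\delta+4\mathcal M^{1+1/R}\tau .
$$

Since $16\delta\le\tau$, the proof is complete. □

### 6.5 Proof of Theorem 3.2

Draw $\mathcal J$ uniformly among the sets of size $M$, and let $f=a\prod_{m\in\mathcal J}\chi(x_m)$ with $\chi$ from (3.5). The only nonzero weight is $w_{\mathcal J}=a^2$. So $\Delta_m=a^2$ on $\mathcal J$, and $D(\widehat{\mathcal J})=a^2$ unless $\mathcal J\subseteq\widehat{\mathcal J}$.

Let $\boldsymbol P$ be the joint law of $\mathcal J$, the randomization and the data. Let $\boldsymbol P_0$ be the corresponding law when the responses are pure noise. Since $|f|=a$ everywhere, the Kullback–Leibler divergence of $\boldsymbol P$ from $\boldsymbol P_0$ is at most $na^2/(2\sigma^2)$. Moreover $\boldsymbol P_0(\mathcal J\subseteq\widehat{\mathcal J})\le(M'/d)^M$. The data processing inequality gives

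$$
\boldsymbol P(\mathcal J\subseteq\widehat{\mathcal J})\le\frac{na^2/(2\sigma^2)+\log2}{M\log(d/M')}\le\frac14+\frac{\log2}{\log10}<\frac35 .
$$

Some value of $\mathcal J$ therefore has the stated property. □

### 6.6 Proof of Theorem 3.3

If $R\ge\log_2M$, then $M^{1/R}\le2$ and the claim follows from Theorem 3.2 with $M'=d/10$. So assume $R<\log_2M$, which implies $M\ge R+2$. We bound a Bayes risk from below, and may therefore take the procedure to be nonrandomized.

The prior arranges the nonlinear variables on a tree with $R+1$ levels. To learn about one level, the procedure needs runs that agree on the variables of the preceding level. It cannot produce enough informative runs of this kind until it has located those variables. Each stage thus advances by one level, and the last level is never reached.

**The prior.** Let $K=2^h$ be the largest power of two with $(R+1)K\le M-1$. Then $K\ge M/(8R)$. Put $h_r=\lfloor rh/R\rfloor$ for $r=0,\dots,R$, so that

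$$
2^{h_r-h_{r-1}}\ge K^{1/R}/2. \tag{6.6}
$$

Call $1,\dots,K$ the *leaves*. The *nodes* of level $r$ are the $2^{h_r}$ consecutive intervals of $K2^{-h_r}$ leaves. Nodes of different levels are regarded as distinct. Each node of level $r$ owns $K2^{-h_r}$ *slots*, so there are $(R+1)K$ slots in all. Let $A(\ell)$ be the set of slots owned by the nodes containing the leaf $\ell$.

Assign to the slots independent coordinates $Z_j$, uniform on $\{2,\dots,d\}$, and put $d'=d-1$. Let $\ell(x)=\max\{1,\lceil Kx_1\rceil\}$. For a set $V$ of slots define

$$
f_V(x)=a\,\xi\Bigl(\ell(x),\ \bigl(\chi(x_{Z_j})\bigr)_{j\in A(\ell(x))\setminus V}\Bigr).
$$

Here $\xi$ assigns independent uniform signs to all its possible arguments, independently of $Z$. The amplitude $a\le L$ is chosen below.

The prior is the law of $f_\emptyset$, which belongs to $\mathcal F_M$. The other functions $f_V$, in which the slots of $V$ are deleted, serve for comparison. Let $\boldsymbol P_V$ be the joint law of $Z$ and the data under $f_V$. Under $\boldsymbol P_V$, the coordinates $(Z_j)_{j\in V}$ are independent of the data and the remaining coordinates jointly.

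**Reduction to one leaf.** The level $R$ node of a leaf $\ell$ owns a single slot $j(\ell)$. Put $m=Z_{j(\ell)}$ and suppose $m\notin\widehat{\mathcal J}$. Fix all coordinates except $x_m$, with $\ell(x)=\ell$. Then $f_\emptyset=b_0+b_1\chi(x_m)$, where $b_1^2=a^2$ if the two relevant values of $\xi$ differ and $b_1=0$ otherwise.

Every competitor in (1.2) with $I=\widehat{\mathcal J}$ is affine in $x_m$. Its squared error along this line is therefore at least $b_1^2$. Hence

$$
D(\widehat{\mathcal J})\ge\frac{a^2}K\sum_\ell\pi_\ell\,\mathbf 1\{Z_{j(\ell)}\notin\widehat{\mathcal J}\},
$$

where $\pi_\ell\in[0,1]$ is the proportion of such lines with $b_1\neq0$. Since $\boldsymbol E\pi_\ell=1/2$,

$$
\boldsymbol ED(\widehat{\mathcal J})\ge a^2\Bigl(\frac12-\frac1K\sum_\ell\boldsymbol P_\emptyset(Z_{j(\ell)}\in\widehat{\mathcal J})\Bigr). \tag{6.7}
$$

Fix a leaf, and let $\mathcal N_0\supseteq\dots\supseteq\mathcal N_R$ be the nodes containing it. Call the leaf *overloaded* if, for some $r\ge1$, the number of runs with $\ell(x)\in\mathcal N_r$ exceeds

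$$
n_r=100Rn\,2^{-h_r}.
$$

By Markov's inequality, any design overloads at most $K/100$ leaves.

For the fixed leaf, modify the procedure so that it stops and returns $\emptyset$ instead of executing a stage that would overload this leaf. Making this change for each leaf in turn alters the average in (6.7) by at most $1/100$. From now on all laws refer to the modified procedure, for which the bounds $n_r$ always hold.

**Exposed coordinates.** Consider the runs of the first $r$ stages that have $\ell(x)\in\mathcal N_r$. Group them into *cells* according to the argument of $\xi$ in $f_V(x)$. A coordinate $z\in\{2,\dots,d\}$ splits each cell into two halves according to the sign $\chi(x_z)$. Let $e_r(V,z)$ be the sum, over the cells, of the size of the smaller half. For a threshold $\eta>0$ put

$$
E_r(V)=\{z:\ e_r(V,z)>\eta\}.
$$

We use three properties of these sets.

- $E_0(V)=\emptyset$.
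- $E_r(V)$ increases with $V$, because merging cells cannot decrease $e_r$.
- For $r\ge1$, $E_r(V)$ is determined by $(Z_j)_{j\notin V}$ and the data of the first $r-1$ stages, because these data determine the points of stage $r$.

The first lemma says that deleting a slot is hardly noticeable as long as its coordinate is not exposed.

**Lemma 6.2.** *Let $i\notin V$ be a slot of $\mathcal N_r$, and let $V'=V\cup\{i\}$. For every event $\mathcal E$ determined by $Z$ and the data of the first $r$ stages,*

$$
\Bigl|\boldsymbol P_V\bigl(\mathcal E,\ Z_i\notin E_r(V')\bigr)-\boldsymbol P_{V'}\bigl(\mathcal E,\ Z_i\notin E_r(V')\bigr)\Bigr|\le C_0\,\frac a\sigma\sqrt{\eta\log n},
$$

*where $C_0$ is an absolute constant.*

*Proof.* Fix $Z$ and reveal the runs one at a time. Stop at the end of stage $r$, or just before the first run that would raise the current value of $e_r(V',Z_i)$ above $\eta$. The next design point is always determined by the past, so this is a stopping time. The count $e_r(V',Z_i)$ never decreases as runs are added, so the event in the lemma is determined by the stopped data. It suffices to bound the total variation distance between the two laws of these data.

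Consider the cells defined by $V'$, split by $Z_i$. Under $\boldsymbol P_{V'}$ the two halves of a cell share one sign $\xi$. Under $\boldsymbol P_V$ they have independent signs. The two models treat the runs with $\ell(x)\notin\mathcal N_r$ identically.

For a cell $\mathcal C$, let $g_{\mathcal C}^+$ and $g_{\mathcal C}^-$ be $a/\sigma^2$ times the sums of the responses in its two halves. The likelihood ratio is

$$
\frac{d\boldsymbol P_{V'}}{d\boldsymbol P_V}=\prod_{\mathcal C}\frac{\cosh(g_{\mathcal C}^++g_{\mathcal C}^-)}{\cosh g_{\mathcal C}^+\,\cosh g_{\mathcal C}^-}=\prod_{\mathcal C}(1+y_{\mathcal C}),\qquad y_{\mathcal C}=\tanh g_{\mathcal C}^+\,\tanh g_{\mathcal C}^- .
$$

Under $\boldsymbol P_V$, $\tanh g_{\mathcal C}^\pm$ is the posterior mean of the sign of the corresponding half, and hence a martingale. Each run changes at most one of these martingales. The $y_{\mathcal C}$ are therefore martingales with no common jumps. At the stopping time this gives

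$$
\boldsymbol E_V\Bigl(\sum_{\mathcal C}y_{\mathcal C}\Bigr)^2=\boldsymbol E_V\sum_{\mathcal C}y_{\mathcal C}^2=:\Xi .
$$

Next,

$$
\Bigl(1-\prod_{\mathcal C}(1+y_{\mathcal C})\Bigr)_+\le\Bigl|\sum_{\mathcal C}y_{\mathcal C}\Bigr|+4\sum_{\mathcal C}y_{\mathcal C}^2 .
$$

This is trivial if $\sum y_{\mathcal C}^2>1/4$. Otherwise it follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The total variation distance is thus at most $\min\{1,\sqrt\Xi+4\Xi\}\le5\sqrt\Xi$.

It remains to bound $\Xi$. Number the halves in the order of their first visit, and give each its own sequence of independent errors. Let $\Gamma$ be the maximum, over the first $n$ sequences and all $k\le n$, of the absolute sum of the first $k$ errors divided by $\sigma\sqrt k$. It is a maximum of $n^2$ absolute standard normal variables, so $\boldsymbol E(1+\Gamma)^2\le C\log n$.

For a half containing $k$ runs, put $\zeta=a^2k/\sigma^2$. Then

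$$
|\tanh g|\le\min(1,\zeta)+\sqrt\zeta\,\Gamma\le\sqrt\zeta\,(1+\Gamma).
$$

Apply this to the smaller half of each cell, and bound the other factor of $y_{\mathcal C}$ by one. At the stopping time the smaller halves contain at most $\eta$ runs in total. Hence $\Xi\le Ca^2\eta\log n/\sigma^2$. □

The second lemma says that few slots of a large node can be exposed by the runs that belong to one of its children.

**Lemma 6.3.** *Let $r\ge1$, and let $V$ contain no slot of $\mathcal N_{r-1}$. For every realization, the proportion of slots $i$ of $\mathcal N_{r-1}$ with $Z_i\in E_r(V\cup\{i\})$ is at most*

$$
\frac{100Rn\log_2n}{\eta K^{1+1/R}} .
$$

*Proof.* Take a leaf $\ell\in\mathcal N_r$ that receives $n(\ell)\ge1$ runs in the first $r$ stages. Choose one of these runs uniformly, and let $X=(\chi(x_{Z_j}))_{j\in A(\ell)\setminus V}$. With entropy $\mathsf H$ measured in bits, the chain rule gives

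$$
\sum_i\mathsf H(X_i\mid X_{-i})\le\mathsf H(X)\le\log_2n .
$$

The binary entropy at $p$ is at least $2\min(p,1-p)$. So the contribution of $\ell$ to $e_r(V\cup\{i\},Z_i)$ is at most $n(\ell)\,\mathsf H(X_i\mid X_{-i})/2$. Summing over $\ell\in\mathcal N_r$ and over the slots $i$ of $\mathcal N_{r-1}$, we get

$$
\sum_ie_r(V\cup\{i\},Z_i)\le\tfrac12\,n_r\log_2n .
$$

There are $K2^{-h_{r-1}}$ such slots. Markov's inequality and (6.6) complete the proof. □

**Induction over the stages.** Set

$$
\beta=\frac1{100R^2},\qquad\omega=\frac{R\beta^2}3,\qquad\eta=\frac{100Rn\log_2n}{\omega K^{1+1/R}},\qquad a^2=\min\Bigl\{L^2,\ \frac{\sigma^2\omega^2}{C_0^2\,\eta\log n}\Bigr\}.
$$

The bounds of Lemmas 6.2 and 6.3 are then both at most $\omega$. Define

$$
\gamma_r=\max_V\boldsymbol P_V\bigl(|E_r(V)|>r\beta d'\bigr),
$$

where $V$ ranges over the sets made of one slot from each of $\mathcal N_r,\dots,\mathcal N_R$. Clearly $\gamma_0=0$. We show that

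$$
\gamma_r\le\gamma_{r-1}+2R\beta,\qquad r=1,\dots,R. \tag{6.8}
$$

Fix such a set $V$. By Lemma 6.3 there is a slot $i$ of $\mathcal N_{r-1}$ for which, with $V'=V\cup\{i\}$,

$$
\boldsymbol P_V\bigl(Z_i\in E_r(V')\bigr)\le\omega. \tag{6.9}
$$

Write $E=E_{r-1}(V')$ and $E'=E_r(V')$. Both sets are determined by the first $r-1$ stages and $(Z_j)_{j\notin V'}$. In particular, under $\boldsymbol P_{V'}$ the coordinate $Z_i$ is uniform and independent of $(E,E')$.

Since $E_r(V)\subseteq E'$, Lemma 6.2 at level $r-1$ gives

$$
\begin{aligned}
\boldsymbol P_V\bigl(|E_r(V)|>r\beta d'\bigr)&\le1-\boldsymbol P_V\bigl(|E'|\le r\beta d',\ Z_i\notin E\bigr)\\
&\le\omega+\boldsymbol P_{V'}\bigl(|E'|>r\beta d'\ \text{ or }\ Z_i\in E\bigr)\\
&\le\omega+\gamma_{r-1}+(r-1)\beta+\boldsymbol P_{V'}\bigl(|E'\setminus E|>\beta d'\bigr).
\end{aligned}
$$

In the last line we split according to whether $|E|>(r-1)\beta d'$. By Markov's inequality, the independence of $Z_i$, a second use of Lemma 6.2, and (6.9),

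$$
\boldsymbol P_{V'}\bigl(|E'\setminus E|>\beta d'\bigr)\le\frac{\boldsymbol P_{V'}(Z_i\in E',\ Z_i\notin E)}\beta\le\frac{\boldsymbol P_V(Z_i\in E')+\omega}\beta\le\frac{2\omega}\beta .
$$

Since $\omega+2\omega/\beta\le3\omega/\beta=R\beta$, this proves (6.8). Hence $\gamma_R\le2R^2\beta=1/50$.

**Conclusion.** Let $j$ be the slot of $\mathcal N_R$. Apply Lemma 6.2 with $r=R$, $V=\emptyset$ and $\mathcal E=\{Z_j\notin\widehat{\mathcal J}\}$, and pass to complements. This gives

$$
\boldsymbol P_\emptyset(Z_j\in\widehat{\mathcal J})\le\omega+\boldsymbol P_{\{j\}}\bigl(Z_j\in\widehat{\mathcal J}\cup E_R(\{j\})\bigr)\le\omega+\frac d{10d'}+\gamma_R+R\beta<0.15 .
$$

After adding $1/100$ for the modification of the procedure, (6.7) yields $\boldsymbol ED(\widehat{\mathcal J})\ge a^2/3$.

Finally, $\omega=1/(30000R^3)$ and $K^{1+1/R}\ge cM^{1+1/R}/R$. Therefore

$$
a^2\ge c\,\min\Bigl\{L^2,\ \frac{\sigma^2M^{1+1/R}}{nR^{11}\log^2n}\Bigr\},
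$$

which proves the theorem. □

*Proof of Remark 3.2.* The condition on $n$ makes $\eta<1$. Up to the stopping time of Lemma 6.2, no cell then has runs in both of its halves. So the two stopped laws coincide for every $a$ and every $\sigma\ge0$. The rest of the proof applies with $a=L$. □

### 6.7 Proof of Corollary 3.1

The lower bound is Theorem 3.3. For the upper bound, run the procedure with $\alpha=1/n$ and $R'=\min\{R,\lceil\log_2d\rceil\}$ stages. Replace its output by $\emptyset$ if it has more than $d/10$ elements. On $\Omega$ no replacement occurs, since $\widehat{\mathcal J}\subseteq\mathcal J$.

We have $M^{1/R'}\le2M^{1/R}$, so the risk is at most $\min\{L^2,\ 2M^{1+1/R}\tau+L^2/n\}$. The claim now follows from (2.4). If Assumption 3 fails, then $n\le C\log^2(nd)$ and the output $\emptyset$ already satisfies the bound. □
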